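# How Many Updates Does a Tunable Quantum Neural Network Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Quantum Probably Approximately Correct (QPAC) framework, a tunable quantum neural network can be trained by amplifying its errors, measuring them and updating its gates. We determine how the number of oracle calls depends on the number $k$ of updates. Let $\gamma_k=1/(2-2^{1-k})$. Learning parities on $n$ bits to error $\epsilon$ takes $\Theta(n\,\epsilon^{-\gamma_k})$ calls, with constants independent of $k$. For the hardest classes of VC dimension $d$ the answer is $d\,\epsilon^{-\gamma_{\lceil k/2\rceil}}$, up to a factor polynomial in $k$, so every second update leaves the exponent unchanged. The quadratic speed-up therefore needs about $\log_2\log_2(1/\epsilon)$ updates for parities and twice as many in general. The lower bounds allow any number of networks and ancillary qubits, and hold once the dimension exceeds a power of $\log(1/\epsilon)$.

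## 1 Introduction

Pham Ngoc, Tuckey and Wiklicky [1] train a circuit of multi-controlled $\mathbf X$ gates by alternating two phases. First the network is frozen and amplitude amplification collects inputs on which it fails. Then a classical rule updates the gates. Their analysis concerns the cost of one update. The number of updates is studied numerically, on parity functions, and is seen to fall when more samples are taken in each phase.

This suggests asking what the exchange rate between the two resources is. If the circuit may be retuned only $k$ times, how many oracle calls are needed? Amplification helps only when the learner can already describe a small set containing its remaining mistakes, and it takes an update to improve that description.

In this paper we answer the question with algorithms and matching lower bounds. The exponent of $1/\epsilon$ is as follows.

| Updates $k$ | 1 | 2 | 3 | 4 | 5 | 6 | $\to\infty$ |
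|---|---|---|---|---|---|---|---|
| Parities | 1 | 2/3 | 4/7 | 8/15 | 16/31 | 32/63 | 1/2 |
| Hardest VC classes | 1 | 1 | 2/3 | 2/3 | 4/7 | 4/7 | 1/2 |

In particular, there are classes for which two updates give no asymptotic advantage over classical sampling, while three give a polynomial advantage for every class.

## 2 Related Works

Tunable neural networks (TNN) were introduced in [2]. They express any Boolean function through its algebraic normal form, with one multi-controlled $\mathbf X$ gate per monomial.

Let $\mathbb B=\{0,1\}$, identified with $\mathbb F_2$, and let $Z=\mathbb B^n\times\mathbb B$. A concept $c\in\mathcal C$ and a distribution $D$ on $\mathbb B^n$ determine the law $P$ of $z=(x,c(x))$. In QPAC-learning [3] the learner has an oracle with
$$\mathbf{EX}|0\rangle=|\Psi_P\rangle=\sum_{z\in Z}\sqrt{P(z)}\,|z\rangle .$$
For every $c$ and $D$ it must output, with probability at least $1-\delta$, a hypothesis $h$ with $P(h(x)\ne y)\le\epsilon$. We do not require $h\in\mathcal C$ unless we say so.

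Let $d$ be the VC dimension of $\mathcal C$. Copies of $|\Psi_P\rangle$ save only a constant factor over classical examples [4], and in the worst case so do calls to $\mathbf{EX}$ alone [5]. When $\mathbf{EX}^{-1}$ is also available, Salmon, Strelchuk and Gur [6] learn with
$$O\big(\epsilon^{-1/2}(d+\ln(1/\delta))\log^9(1/\epsilon)\big)\tag{1}$$
calls, by running the counterexample-based learner of [7] with Grover search. This is the closest earlier work, and it places no limit on the number of updates. We use two published results.

**Fact 2.1** ([6, Theorem 1.2]). For $\epsilon$ and $\delta$ below suitable absolute constants, every quantum learner for a class of large enough VC dimension $d$ makes $\Omega(d/\sqrt\epsilon)$ calls to $\mathbf{EX}^{\pm1}$.

**Fact 2.2** (Hanneke [8]). There is an absolute constant $C_0$ such that every class of VC dimension $d$ has a classical learner which, from $m$ independent examples, achieves error at most $C_0(d+\ln(1/\delta))/m$ with probability at least $1-\delta$.

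We also use amplitude amplification [9]. If $S\subseteq Z$ and $P(S)=\sin^2\theta$, then a measurement after $m$ Grover steps lands in $S$ with probability $\sin^2((2m+1)\theta)$, and in that case has law $P(\cdot\mid S)$.

Several ideas below come from classical learning theory.

- The exponent $\gamma_k$, and the recursion producing it, appear in batched bandit problems [10].
- Learning parities through the span of the examples is due to [11]. Our majority vote is in the tradition of [12, 13].
- Haghtalab, Montasser and Qiao [14] trade samples against rounds in multi-distribution learning, with a lower bound built on linear functions over $\mathbb F_2$.
- Our variance estimate is of the kind used against statistical queries [15]. We combine it with the hybrid argument of [16].

Rounds of parallel quantum queries [17] are a different resource from updates, since a circuit run between two updates may have any depth.

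## 3 Updates in the QPAC-Learning Framework

An unrestricted quantum computer could perform all its updates inside one circuit, so we must say what may happen between two updates.

A **shot** is a circuit on one example register and a workspace $W$ of any finite dimension. It starts from $|\Psi_P\rangle|0\rangle$ and applies, in any order,

* **(a)** gates $\sum_z|z\rangle\langle z|\otimes U_z$, where the $U_z$ are arbitrary unitaries on $W$;
* **(b)** reflections $\mathbf I-2|\Psi_P\rangle\langle\Psi_P|\otimes\Pi$, where $\Pi$ is a projector on $W$.

Both registers are then measured in the computational basis. A shot with $m$ reflections has **cost** $q=2m+1$, its number of calls to $\mathbf{EX}^{\pm1}$. Unlike [1], we charge for the calls inside the diffusion operator.

Gates of type (a) include every TNN that reads $z$ and writes on an ancillary qubit, and they may differ from step to step. The circuit of [1] is a shot. Indeed, let $\mathbf G$ be its network followed by its controlled rotation, and let $\mathcal X$ be its phase flip. Up to sign, it prepares $\mathbf G(\mathbf F\mathbf G^{-1}\mathcal X\mathbf G)^m|\Psi_P\rangle|0\rangle$ with $\mathbf F$ of type (b). The gate $\mathbf G^{-1}\mathcal X\mathbf G$ has type (a), and so does the last $\mathbf G$ up to a known relabelling of the outcomes.

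A **learner with $k$ updates and budget $T$** works in $k$ rounds. At the start of a round it fixes a list of at most $T$ shots. It runs shots from this list, choosing their order and repetitions as it sees the outcomes. The round ends with an update, which is an arbitrary classical computation. The last update outputs $h$, and the total cost never exceeds $T$. A sweep over $m$ with a frozen network, as in [1], is thus one round.

Let $T_k(\mathcal C)$ be the least budget with which $\mathcal C$ can be learnt, let $\mathcal C_p$ be the class of parities on $n$ bits, and put
$$\gamma_k=\frac{2^{k-1}}{2^k-1}=\frac12+\frac1{2(2^k-1)},\qquad L=\log_2\frac1\epsilon .$$
Throughout, $\epsilon,\delta\le1/4$ are small enough for Fact 2.1. The constant $C$ and all implied constants are absolute.

**Theorem 3.1.** For every $k\ge1$,
$$T_k(\mathcal C_p)=O\big((n+\ln(1/\delta))\,\epsilon^{-\gamma_k}\big),$$
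with a learner that outputs a parity. If $n\ge CL^2$, then $T_k(\mathcal C_p)=\Omega(n\,\epsilon^{-\gamma_k})$.

**Theorem 3.2.** For every $k\ge1$ and every class $\mathcal C$ of VC dimension $d$,
$$T_k(\mathcal C)=O\big(k^2(d+\ln(k/\delta))\,\epsilon^{-\gamma_{\lceil k/2\rceil}}\big).$$
If $d\ge CL^3$, some class of VC dimension at most $d$ has $T_k(\mathcal C)=\Omega(d\,\epsilon^{-\gamma_{\lceil k/2\rceil}})$.

Take $\delta$ constant and the dimensions as above. Since $\epsilon^{-\gamma_k}=\epsilon^{-1/2}\,2^{L/(2^{k+1}-2)}$, parities can be learnt with the optimal $O(n/\sqrt\epsilon)$ calls if and only if $k\ge\log_2L-O(1)$. For general classes, the least $k$ that brings the cost within a factor $L$ of $d/\sqrt\epsilon$ is $(2+o(1))\log_2L$. With $k=2\lceil\log_2L\rceil$, Theorem 3.2 also replaces the factor $L^9$ in (1) by a power of $\log L$.

Some condition on the dimension is needed in the lower bounds. A single round can test all $2^n$ parities with $O(n2^n/\sqrt\epsilon)$ calls.

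## 4 Tuning Algorithms

To reduce the errors inside a set from mass $a$ to mass $b$, one needs about $da/b$ examples from that set. Each costs about $1/\sqrt a$ calls. The first lemma achieves this total without knowing the mass of the set.

**Lemma 4.1.** Let $S\subseteq Z$, $0<b\le a\le1$ and $M\ge1$. There is a fixed sequence of shots $\mathrm{Sample}(S,a,b,M)$, of cost at most $77M\sqrt a/b$, with the following property. If $p=P(S)\in[b,a]$, then with probability at least $1-e^{-M/2}$ at least $Mp/b$ outcomes lie in $S$. For any $p>0$, given their number, the outcomes in $S$ are independent with law $P(\cdot\mid S)$.

*Proof.* For every power of three $q\in[1/(2\sqrt a),\,3/\sqrt b]$, run $N_q=\lceil24M/(q^2b)\rceil$ shots with $(q-1)/2$ Grover steps for $S$. Summing two geometric series bounds the cost by $72M\sqrt a/b+4.5/\sqrt b\le 77M\sqrt a/b$.

Write $p=\sin^2\theta$ with $\sqrt p\le\theta\le\frac\pi2\sqrt p$. The least power of three with $q\theta\ge\pi/4$ has $q\theta\le3\pi/4$. It therefore lies in the stated range and satisfies $q^2p<6$, so $N_q\ge4Mp/b\ge 4M$. Each of these $N_q$ shots lands in $S$ with probability at least $1/2$. By Hoeffding's inequality, fewer than $N_q/4$ do so with probability at most $e^{-N_q/8}\le e^{-M/2}$. ∎

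The second lemma chooses the intermediate masses.

**Lemma 4.2.** If $\epsilon\le4^{-J}$, there are $1=a_0>a_1>\dots>a_J=\epsilon$ with
$$\sqrt{a_l}/a_{l+1}\le2^{\,l+2-J}\epsilon^{-\gamma_J}\qquad(0\le l<J).$$

*Proof.* Take $a_l=4^{-l}\Lambda^{-(2^J-2^{J-l})}$, with $\Lambda\ge1$ chosen so that $a_J=\epsilon$. Then $\sqrt{a_l}/a_{l+1}=2^{l+2}\Lambda^{2^{J-1}}=2^{l+2}(4^J\epsilon)^{-\gamma_J}$, and $\gamma_J\ge1/2$. ∎

We may assume $\epsilon\le4^{-J}$. Otherwise we replace $J$ by the smaller number $J'=\lfloor\log_4(1/\epsilon)\rfloor$, for which $\epsilon^{-\gamma_{J'}}\le4\epsilon^{-1/2}$, and use correspondingly fewer updates.

> **Algorithm 1: Parities.** Take $(a_l)$ from Lemma 4.2 with $J=k$.
>
> 1. Set $V\leftarrow\{0\}$.
> 2. For $l=0,\dots,k-1$:
>    * run $\mathrm{Sample}(\{(x,y):x\notin V\},a_l,a_{l+1},M_l)$ with $M_l=2n+8\ln(2^{k-l+1}/\delta)$;
>    * update $V$ to the span of all inputs measured so far.
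> 3. Output a parity consistent with all measured examples.

For a general class, the inputs on which consistent concepts disagree need not have small mass. We therefore sort the examples by the number of earlier hypotheses that fail on them. We may assume that $k=2J-1$ is odd.

> **Algorithm 2: General classes.** Take $(a_l)$ from Lemma 4.2, and $M=C_1(d+\ln(k/\delta))$ with $C_1$ a large constant.
>
> 1. For $r=1,\dots,k$:
>    * for $0\le i<J$, let $S_{r,i}$ be the set of $(x,y)$ on which exactly $i$ of $h_1,\dots,h_{r-1}$ are wrong;
>    * for each $i$, run $\mathrm{Sample}(S_{r,i},a_i,a_{i+1}/k,M)$ and place its $m_i$ outcomes lying in $S_{r,i}$ in pool $i$;
>    * discard the pools with $m_i<M$, and let $m$ be the total size of the others;
>    * $\lfloor m/2\rfloor$ times, pick a remaining pool $i$ with probability $m_i/m$ and take its next example;
>    * obtain $h_r$ from these examples by Fact 2.2. If no pool remains, or one runs out, choose $h_r$ arbitrarily.
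> 2. Output the majority of $h_1,\dots,h_k$.

Both algorithms use only Grover steps, with a TNN marking the required set. Algorithm 1 needs one network per round and Algorithm 2 needs at most $J$.

## 5 Proof and Analysis of the Algorithms

**Algorithm 1.** We show by induction that $D(x\notin V)\le a_l$ after $l$ updates. Let $p\le a_l$ be the current mass and $b=a_{l+1}$. There is nothing to prove if $p\le b$. Otherwise Lemma 4.1 supplies $m\ge M_lp/b$ independent examples outside $V$, except with probability $e^{-M_l/2}$.

Add these examples to the span one at a time. While the mass outside the span exceeds $b$, each raises the dimension with probability at least $b/p$. The probability that this mass still exceeds $b$ at the end is thus at most
$$\Pr\big(\mathrm{Bin}(m,b/p)<n\big)\le e^{-M_l/8},$$
by the Chernoff bound, as the mean is at least $M_l\ge2n$.

The total failure probability is at most $\sum_l2e^{-M_l/8}<\delta$. A consistent parity equals $c$ on $V$, so its error is at most $a_k=\epsilon$. The cost is at most
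$$77\sum_{l<k}M_l\,2^{\,l+2-k}\epsilon^{-\gamma_k}=O\big((n+\ln(1/\delta))\,\epsilon^{-\gamma_k}\big).$$

The same proof applies to networks whose gates come from a fixed list of $n$ candidates, after replacing $x$ by the vector of the corresponding monomials.

**Algorithm 2.** We show by induction on $r$ that
$$P(S_{r,i}\cap\{h_r\text{ is wrong}\})\le a_{i+1}/k\qquad(0\le i<J).\tag{2}$$
For $i\ge1$, an example that suffers its $i$-th mistake in round $r'$ belongs to $S_{r',i-1}\cap\{h_{r'}\text{ is wrong}\}$. So (2) for the earlier rounds gives $p_i:=P(S_{r,i})\le a_i$, which is trivial for $i=0$. Put $b_i=a_{i+1}/k$. Only the indices with $p_i>b_i$ need attention. By Lemma 4.1, all of them have $m_i\ge Mp_i/b_i\ge M$, except with probability $Je^{-M/2}$.

Condition on the $m_i$ and imagine each pool continued indefinitely. The training examples are then independent draws from the mixture $\sum_i\frac{m_i}{m}P(\cdot\mid S_{r,i})$ of the remaining pools, labelled by $c$. By the Chernoff bound, pool $i$ is asked for more than $m_i$ examples with probability at most $e^{-M/6}$. For $C_1$ large, Fact 2.2 gives, except with probability $\delta/(2k)$,
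$$\sum_i\frac{m_i}{m}\,P(h_r\text{ is wrong}\mid S_{r,i})\le\frac Mm .$$
The left side of (2) is then at most $p_iM/m_i\le b_i$.

The total failure probability is at most $\delta/2+2kJe^{-M/6}\le\delta$. The majority is wrong only where a $J$-th mistake occurs, and by (2) this has probability at most $a_J=\epsilon$. The cost is at most
$$k\sum_{i<J}77Mk\sqrt{a_i}/a_{i+1}\le308\,k^2M\,\epsilon^{-\gamma_J}.$$
This proves both upper bounds.

## 6 A General Lower Bound

We build distributions from layers of decreasing mass. Until the right update has been made, each light layer looks like a heavier one, and cannot be amplified without amplifying that one too.

Fix integers $k,g\ge1$, and put $g_l=2^lg$ and $\beta=2^{-g}$. The **secret** $A=(A_1,\dots,A_{k+1})$ consists of independent uniformly random linear maps $A_l:\mathbb B^{g_l}\to Y_l$, where the $Y_l$ are finite $\mathbb F_2$-vector spaces. For a **seed** $\xi\in\mathbb B^{g_{k+1}}$, let $\xi_l$ be its first $g_l$ bits, and call $\alpha_l=A_l\xi_l$ its **values**.

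A **layered family** is given by a probability vector $(\mu_0,\dots,\mu_{k+1})$ and distributions $K_j(\xi,\alpha_1,\dots,\alpha_j)$ on $Z$. To sample from $P_A$, draw a layer $j\sim\mu$, a uniform seed $\xi$, and then $z\sim K_j$. We write $P_A$ for the law of $(j,\xi,z)$ as well as for that of $z$, and $P_Af$ for the mean of a function $f$.

Let $K_j^r$ be the average of $K_j$ over independent uniform $\alpha_r,\dots,\alpha_{k+1}$. It depends only on $(\xi,\alpha_1,\dots,\alpha_{r-1})$. We make two assumptions.

* **(H1)** For $1\le r\le k$ and $j>r$ there is $j^*=j^*(j,r)\le r$ with $\mu_{j^*}>0$ and $K_j^r=K_{j^*}^r$.
* **(H2)** For all $h,\xi,\alpha_1,\dots,\alpha_k$, the mixture $\sum_j\mu_jK_j^{k+1}$ gives probability at least $4\epsilon$ to $\{h(x)\ne y\}$.

**Proposition 6.1.** Let $\rho_r=\sum_{j>r}\mu_j/\sqrt{\mu_{j^*}}$. A learner with $k$ updates and budget $T$, run on $|\Psi_{P_A}\rangle$ for a random secret, outputs $h$ with $P_A(h(x)\ne y)\le2\epsilon$ with probability at most
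$$\sum_{r=1}^k\frac{4T\rho_r}{g_r}+(k+13)T^4\beta+\frac{\beta^2}{\epsilon^2}.\tag{3}$$

For the proof we keep a **record** of the run, which contains the learner's coins and outcomes together with the following extra information.

* At the start of round $r$, the map $A_r$ is disclosed.
* With each measured $z$ we record a pair $(j,\xi)$, drawn from its conditional law under $P_A$.
* An outcome of round $r$ is **deep** if $j>r$. All the values of its seed are then disclosed.

The run is **aborted** as soon as round $r$ has produced $g_r/2$ deep outcomes. A joint law of the secret and the record is **clean** if, given the record, $A$ is uniform among the secrets that agree with what has been disclosed.

In the next two lemmas we fix a record and take $A$ uniform in this sense. Put $\bar P=\mathbb E_AP_A$. Let $A_s$ be the first undisclosed map, let $U$ be the span of the deep seeds, and let $U_l=\{\xi_l:\xi\in U\}$. The abort rule gives $\dim U\le(2^{s-1}-1)g$, so $U_s$ has codimension at least $2g$ in $\mathbb B^{g_s}$.

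Call two seeds **equivalent** if $\xi_s+\xi'_s\in U_s$, and call a seed **generic** if it is not equivalent to $0$. Each equivalence class has probability at most $\beta^2$.

**Lemma 6.2.** The values $\alpha_s,\dots,\alpha_{k+1}$ of a generic seed are independent and uniform. Moreover, every function $f(j,\xi,z)$ with values in a Hilbert space satisfies
$$\mathbb E_A|P_Af-\bar Pf|^2\le\beta^2\,\bar P|f|^2 .$$

*Proof.* The maps $A_l$ with $l\ge s$ are independent, and each is uniform given its restriction to $U_l$. A generic seed has $\xi_l\notin U_l$ for all $l\ge s$, which gives the first claim.

Of two inequivalent seeds, one is generic, say $\xi'$. Then $\xi'_l\notin U_l+\{0,\xi_l\}$ for $l=s$, and hence for all $l\ge s$. So the values of $\xi'$ are independent of those of $\xi$.

Now $P_Af$ is the average over $\xi$ of $F(\xi)=\mathbb E[f\mid\xi,A]$, which depends on $A$ only through the values of $\xi$. Expand the variance of this average over pairs of seeds. Inequivalent pairs contribute zero. An equivalent pair contributes at most $\frac12(\mathbb E|F(\xi)|^2+\mathbb E|F(\xi')|^2)$. The variance is therefore at most $\beta^2\,\mathbb E_{\xi,A}|F(\xi)|^2\le\beta^2\bar P|f|^2$. ∎

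When a shot is run on $|\Psi_P\rangle$, its state always has the form $\sum_z\sqrt{P(z)}|z\rangle\otimes v(z)$. We define $v$ on all of $Z$ by starting from $v(z)=|0\rangle$ and applying
$$\text{(a)}\quad v(z)\mapsto U_zv(z),\qquad\qquad\text{(b)}\quad v(z)\mapsto v(z)-2\Pi\,(Pv).$$
Both maps preserve $\|v\|_P=(P|v|^2)^{1/2}$. Hence $\|v\|_P=1$ and $|Pv|\le1$, and at the end $|v(z)|\le q$ for every $z$. Let $v_A$ and $\bar v$ be the functions obtained from $P_A$ and from $\bar P$. Note that $\bar v$ is determined by the record and the shot.

**Lemma 6.3.** For a shot of cost $q$, we have $\mathbb E_A\|v_A-\bar v\|_{P_A}^2\le q^2\beta^2$.

*Proof.* Follow $u=v_A-\bar v$ through the circuit, starting from $u=0$. Gates of type (a) preserve $\|u\|_{P_A}$. A reflection turns $u$ into
$$\big(u-2\Pi P_Au\big)-2\Pi\big(P_A\bar v-\bar P\bar v\big).$$
The first term has the same $P_A$-norm as $u$. The second has root mean square at most $2\beta$, by Lemma 6.2 and $\|\bar v\|_{\bar P}=1$. Minkowski's inequality over the $(q-1)/2$ reflections finishes the proof. ∎

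It follows that a shot, whatever its workspace, reveals almost nothing beyond the single example that it returns.

**Lemma 6.4.** At the end of each round, the law of the secret and the record is within total variation distance $T\beta$ of a clean law.

*Proof.* Suppose the law is clean and a shot of cost $q$ is run in round $r$. Let $w$ be the outcome on the workspace. Given the record, $(A,j,\xi,z,w)$ has law
$$\Pr(A)\,P_A(j,\xi,z)\,|\langle w|v_A(z)\rangle|^2 .$$
Define the *ideal* step by replacing $v_A$ with $\bar v$. This is still a probability law, because $\|\bar v\|_{\bar P}=1$. By Lemma 6.3 the two laws are the squared moduli of unit vectors at distance at most $q\beta$. Their total variation distance is therefore at most $q\beta$.

In the ideal step, the likelihood of $(j,\xi,z,w)$ depends on $A$ only through $\alpha_1,\dots,\alpha_j$. These are already disclosed if $j\le r$, and become disclosed if $j>r$. So the ideal step gives a clean law. Disclosing a map $A_r$ also preserves cleanness.

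Pad every round to $T$ steps with idle steps of cost zero, and compare the real run with the run made of ideal steps. At each step, the triangle inequality shows that their distance grows by at most $\beta$ times the expected cost of that step in the ideal run. These costs sum to at most $T$. ∎

*Proof of Proposition 6.1.* We first bound the probability of aborting in round $r$. At a price of $T\beta$, assume the law at the end of round $r-1$ is clean, and fix a record that has not been aborted. It determines the list of shots for round $r$, and it has $s=r$.

Take a shot $\sigma$ of cost $q\le T$ from the list. Let $X_j$ be the mean of $\mathbf 1_{\xi\text{ generic}}|\bar v(z)|^2$ under $\bar P$, conditioned on the layer being $j$. Given $j$ and a generic seed, $z$ has law $K_j^r$. So for $j>r$, (H1) gives $X_j=X_{j^*}$. We also have $X_{j^*}\le q^2$ and $\mu_{j^*}X_{j^*}\le\|\bar v\|^2_{\bar P}=1$. The geometric mean of these two bounds gives
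$$X_j\le q/\sqrt{\mu_{j^*}} .$$
Consequently $f=\mathbf 1_{j>r}|\bar v(z)|^2$ satisfies $\bar Pf\le q\rho_r+q^2\beta^2$.

Given $A$, each run of $\sigma$ is deep with probability
$$P_A\big(\mathbf 1_{j>r}|v_A|^2\big)\le2P_Af+2\|v_A-\bar v\|^2_{P_A}\le2q\rho_r+e_\sigma(A),$$
where
$$e_\sigma(A)=2q^2\beta^2+2|P_Af-\bar Pf|+2\|v_A-\bar v\|_{P_A}^2 .$$
Lemmas 6.2 and 6.3 give $\mathbb E_Ae_\sigma\le6T^2\beta$.

The list has at most $T$ entries, and the shots that are run have total cost at most $T$. However they are selected, the expected number of deep outcomes is at most
$$2T\rho_r+T\sum_\sigma\mathbb E_Ae_\sigma\le2T\rho_r+6T^4\beta .$$
By Markov's inequality, round $r$ of the real run is aborted with probability at most $(4T\rho_r+12T^4\beta)/g_r+T\beta$.

Finally, at a further price of $T\beta$, assume the law after round $k$ is clean. Fix a record that has not been aborted. It determines $h$, and it has $s=k+1$. By (H2),
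$$\bar P(h(x)\ne y)\ge4\epsilon(1-\beta^2)\ge3\epsilon .$$
By Lemma 6.2 and Chebyshev's inequality, $P_A(h(x)\ne y)\le2\epsilon$ has probability at most $\beta^2/\epsilon^2$. Adding all these terms, with $\sum_r1/g_r\le1$, gives (3). ∎

## 7 Learning Two Particular Classes

We now prove the lower bounds. Put $\eta=16\epsilon$. Let $J=k$ for Theorem 3.1 and $J=\lceil k/2\rceil$ for Theorem 3.2.

If $\eta>512^{-(2^J-1)}$, then $\epsilon^{-\gamma_J}=O(\epsilon^{-1/2})$, and both bounds follow from Fact 2.1 applied to parities. So assume $\eta\le512^{-(2^J-1)}$. In particular $2^J\le L$.

**Lemma 7.1.** There is a probability vector $(\nu_0,\dots,\nu_J)$ with $\nu_J\ge\eta/2$ such that, for $l<J$,
$$\nu_{l+1}\le\nu_l/2,\qquad \nu_{l+1}/\sqrt{\nu_l}\le16^{\,l+2-J}\eta^{\gamma_J}.$$

*Proof.* Let $b_l=256^l\Lambda^{-(2^J-2^{J-l})}$, with $\Lambda$ chosen so that $b_J=\eta$. Then $\Lambda\ge512$, so $b_{l+1}\le b_l/2$. Also $b_{l+1}/\sqrt{b_l}=16^{l+2}(\eta/256^J)^{\gamma_J}\le16^{l+2-J}\eta^{\gamma_J}$. Divide the $b_l$ by their sum, which lies in $[1,2]$. ∎

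In both applications we suppose that $T\le\kappa d\,\epsilon^{-\gamma_J}$ for a small absolute constant $\kappa$, where $d=n$ for parities. We will choose $g$ so that
$$g\ge5\log_2(d/\epsilon)+10 .\tag{4}$$
Since $k,T\le d/\epsilon$, the last two terms of (3) then sum to less than $1/20$.

**Parities.** Take $g=\lfloor n/2^{k+3}\rfloor\ge n/(16L)$. Condition (4) follows from $n\ge CL^2$. Let $Y_l=Z$, let $\mu_0=0$, and for $1\le j\le k+1$ let $\mu_j=\nu_{j-1}$ and let $K_j$ be the point mass at $\alpha_j$. Each layer is thus uniform on a random subspace of labelled examples.

The matrices $A_l$ have at most $n/2$ columns in total. With probability at least $1-2^{-n/2}$, the $x$-parts of these columns are linearly independent. Some parity then agrees with the labels of all the columns, and hence with the whole support of $P_A$. A correct learner therefore succeeds with probability at least $\frac34(1-2^{-n/2})>\frac12$.

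For $j\ge r$ the distribution $K_j^r$ is uniform on $Z$. So (H1) holds with $j^*=r$, and (H2) holds because $\nu_k/2\ge4\epsilon$. Lemma 7.1 gives
$$\rho_r\le2\nu_r/\sqrt{\nu_{r-1}}=O(16^{r-k}\epsilon^{\gamma_k}).$$
Since $g_r=\Omega(2^{r-k}n)$, the sum in (3) is $O(T\epsilon^{\gamma_k}/n)=O(\kappa)$. For small $\kappa$ the whole of (3) is below $1/2$, a contradiction. This completes the proof of Theorem 3.1. ∎

**Nested exceptions.** An extra update can only help, so assume $k=2J$. Take $g=\lfloor d/2^{k+5}\rfloor\ge d/(64L^2)$. Condition (4) follows from $d\ge CL^3$. Let $Y_l=\mathbb B^{2g}$ and $N=g_{k+1}$. An input is
$$x=(\xi,u_1,\dots,u_{k+1}),\qquad\xi\in\mathbb B^N,\quad u_l\in\mathbb B^{2g}.$$
Its **depth** is the largest $j$ such that $u_l=A_l\xi_l$ for all $l\le j$. Let $c_A(x)$ be the depth modulo 2, and let $\mathcal C$ be the class of all $c_A$. Such a concept is a rule with an exception, which has its own exception, and so on.

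We first bound the VC dimension. For fixed $l$, the sets $\{x:u_l=A_l\xi_l\}$ cannot shatter points whose $\xi_l$ are linearly dependent. Indeed, one $\xi_l$ is then a possibly empty sum of others. If some set contains all the points, the same relation holds among the $u_l$, so every set containing the other points contains this one too. These sets thus have VC dimension at most $g_l$.

By Sauer's lemma, $\mathcal C$ has at most $\prod_l(16eN/g_l)^{g_l}$ patterns on $16N$ points. The binary logarithm of this number is at most
$$N\sum_{i\ge0}2^{-i}\big(\log_2(16e)+i\big)<13N .$$
So the VC dimension of $\mathcal C$ is below $16N\le d$.

Under $K_j$, set $u_l=\alpha_l$ for $l\le j$, draw the other $u_l$ uniformly, and give the label $y=j\bmod2$. The layers have weights
$$\mu_{2l}=\mu_{2l+1}=\nu_l/2\qquad(0\le l\le J).$$

For every $j\ge r-1$, the distribution $K_j^r$ has $u_l=\alpha_l$ for $l<r$ and the other $u_l$ uniform. These distributions differ only in their label. So (H1) holds, with $j^*$ the element of $\{r-1,r\}$ having the parity of $j$. This is where the factor of two arises: a layer is hidden by the one two places above it.

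Likewise, $K_k^{k+1}$ and $K_{k+1}^{k+1}$ give opposite labels to identically distributed inputs. Each has weight $\nu_J/2\ge4\epsilon$, which proves (H2). With $\mu_{k+2}=0$, Lemma 7.1 gives
$$\rho_r\le\frac{2\mu_{r+1}}{\sqrt{\mu_{r-1}}}+\frac{2\mu_{r+2}}{\sqrt{\mu_r}}=O(4^{r-k}\epsilon^{\gamma_J}).$$
Since $g_r=\Omega(2^{r-k}d)$, the sum in (3) is again $O(\kappa)$, and (3) is below $1/2$ for small $\kappa$.

It remains to pass from $P_A$ to a distribution labelled exactly by $c_A$. Let $P'_A$ have the same law of $x$ as $P_A$, with label $c_A(x)$. A point of layer $j$ is mislabelled only if $j\le k$ and $u_{j+1}=\alpha_{j+1}$, so $P_A(y\ne c_A(x))\le\beta^2$. Hence $\langle\Psi_{P_A}|\Psi_{P'_A}\rangle\ge1-\beta^2$, and the two states are at distance at most $\sqrt2\beta$.

The corresponding reflections differ by at most $2\sqrt2\beta$ in norm. The laws of the two runs therefore differ by at most $\sqrt2\,T\beta<1/20$, and the error of any hypothesis differs by at most $\beta^2\le\epsilon$. A correct learner for $\mathcal C$, run on $|\Psi_{P_A}\rangle$, would thus reach error at most $2\epsilon$ with probability at least $3/4-1/20$. This contradicts Proposition 6.1 and completes the proof of Theorem 3.2. ∎

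## 8 Conclusion

We have determined the exponent of $1/\epsilon$ for amplitude-amplification learners with any given number of updates. For parities each update roughly halves its distance to $1/2$, and the bounds match up to an absolute constant at constant confidence. For general classes the same progress takes two updates.

Three questions remain. We do not know whether the dependence on $k$ in front of the upper bound of Theorem 3.2 can be removed, nor whether its exponent can be reached with a single network per round. Our lower bounds also concern circuits that hold one example and measure it in the computational basis, as those of [1] and [6] do. It would be interesting to know how the trade-off changes when Fourier sampling or several example registers are allowed.

## References

[1] V. Pham Ngoc, D. Tuckey and H. Wiklicky. Tunable quantum neural networks in the QPAC-learning framework. QPL 2022. arXiv:2205.01514.

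[2] V. Pham Ngoc and H. Wiklicky. Tunable quantum neural networks for Boolean functions. arXiv:2003.14122.

[3] N. H. Bshouty and J. C. Jackson. Learning DNF over the uniform distribution using a quantum example oracle. *SIAM J. Comput.* 28, 1998.

[4] S. Arunachalam and R. de Wolf. Optimal quantum sample complexity of learning algorithms. *JMLR* 19, 2018.

[5] N. Isogai, S. Yoshida and M. Murao. Advantage of sample complexity in quantum PAC learning requires inverse access to state-preparation unitaries. arXiv:2609.38403.

[6] W. Salmon, S. Strelchuk and T. Gur. Provable advantage in quantum PAC learning. arXiv:2309.10887.

[7] G. Głuch and R. Urbanke. Exponential separation between two learning models and adversarial robustness. NeurIPS 2021.

[8] S. Hanneke. The optimal sample complexity of PAC learning. *JMLR* 17, 2016.

[9] G. Brassard, P. Høyer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.* 305, 2002.

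[10] V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Ann. Statist.* 44, 2016.

[11] D. Helmbold, R. Sloan and M. K. Warmuth. Learning integer lattices. *SIAM J. Comput.* 21, 1992.

[12] R. E. Schapire. The strength of weak learnability. *Machine Learning* 5, 1990.

[13] H. U. Simon. An almost optimal PAC algorithm. COLT 2015.

[14] N. Haghtalab, O. Montasser and M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507.

[15] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM* 45, 1998.

[16] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.* 26, 1997.

[17] U. Girish, M. Sinha, A. Tal and K. Wu. The power of adaptivity in quantum query algorithms. arXiv:2311.16057.
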